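# A SHORT PROOF THAT GRAPH CONVOLUTIONAL NETWORKS WITH NON-INFORMATIVE FEATURES ATTAIN THE LIMITS OF THE STOCHASTIC BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the symmetric stochastic block model (SBM) with $n$ nodes, $K$ communities and edge probabilities $p,q$, in which a fraction $\eta$ of the labels is known and the $d$-dimensional node features are pure Gaussian noise. Anonymous (2026) proved that a single-layer graph convolutional network (GCN), trained by one gradient step, reaches the exact recovery threshold $(\sqrt p-\sqrt q)^2>K\log n/n$ and the optimal misclassification exponent $\frac nK(\sqrt p-\sqrt q)^2$. We give short, self-contained proofs of both results and of their converses, with no added assumptions. The main observation is that the feature noise can be charged to the neighbors of a node, at a factor $e^{o(1)}$ each, inside the Chernoff bound for the graph. No lower bound on the score margins and no upper bound on the degrees is then needed. Both converses follow from one computation, the probability that a node has a prescribed equal number of neighbors in two communities. As a by-product, we show that $d=\omega(n)$ suffices for the optimal exponent throughout the regime $1/n\ll p,q\ll1$.

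## 1 INTRODUCTION

A GCN classifies nodes by summing features over neighborhoods and fitting a readout to the labeled nodes (Kipf & Welling, 2017). When the features are independent of the labels, any accuracy must come from the graph. Anonymous (2026) showed that on the SBM such a network is nevertheless information-theoretically optimal, provided the feature dimension is large.

Their proof of exact recovery treats the graph and the features as separate causes of error. It shows that the graph gives every node a margin above a tuned threshold, bounds all degrees, and deduces that the features are unlikely to overturn any of these margins. We avoid this separation by using the inequality

$$\mathbb P\big(\langle \mathbf X^\top \mathbf x,\mathbf X^\top \mathbf y\rangle\le0\big)\le\exp\Big(-\langle \mathbf x,\mathbf y\rangle+\frac{\|\mathbf x\|^2\|\mathbf y\|^2}{2d}\Big)$$

for a standard Gaussian $n\times d$ matrix $\mathbf X$. It holds for *all* $\mathbf x,\mathbf y$, whatever the sign or size of the margin $\langle\mathbf x,\mathbf y\rangle$. In our application $\mathbf x$ is the indicator of a neighborhood, so $\|\mathbf x\|^2=\sum_vx_v$ and the exponent is linear in $\mathbf x$. The right side is therefore already a Chernoff bound for a vote among the neighbors, with each vote shifted by $\|\mathbf y\|^2/(2d)$.

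Our contributions are as follows.

- We prove the exact recovery theorem of Anonymous (2026) from this inequality, the Bernoulli moment generating function and Markov's inequality (Theorem 4.1).
- The same calculation gives their misclassification bound. It also gives that bound under $d=\omega(n)$, whereas their condition on $d$ depends on the realized graph (Theorem 4.3).
- We derive both of their lower bounds from one application of Stirling's formula (Theorems 4.2 and 4.4).

We do not treat their non-sharp extension to several layers.

### 1.1 Detailed Comparison with Prior Work

**Relation to Analyses of GCNs.** The only earlier proof of Theorems 4.1 and 4.3 that we know is that of Anonymous (2026). We keep their order of conditioning and their expansion of the margin as a sum over edges. The difference is that the feature noise is absorbed into the same exponential moment. Appendix A lists the steps that disappear. Wang & Wang (2024) earlier obtained sharp thresholds for graph ridge regression with two communities, informative features and a constant labeled fraction.

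**Relation to Random Projections.** Durrant & Kabán (2013) computed the probability that a Gaussian projection reverses the sign of an inner product; see also Kabán (2015). Tadić et al. (2025) studied it for node similarities, using the rotation argument that we use in Lemma C.1. The first bound in that lemma also appears, in other notation, in Anonymous (2026).

**Relation to Lower Bounds for Community Detection.** Our tied nodes are a version of the ambiguous vertices of Abbe & Sandon (2015); see the exposition of Rácz & Bubeck (2016). Counting bad nodes by a second moment follows Mossel et al. (2014) and Abbe (2018). Exchanging two labels follows Abbe et al. (2016) and, with revealed labels, Saad & Nosratinia (2018). The reduction of the risk to a single node is due to Zhang & Zhou (2016), and Fraiman & Nisenzon (2024) used it with partial labels. The rounding condition (9) below was identified by Anonymous (2026). All the steps we need are proved here.

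### 1.2 Notations

Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_S$ for the indicator vector of a set $S$. The $i$th column of the adjacency matrix $\mathbf A$ is $\mathbf A_i$, so that $\|\mathbf A_i\|^2=\sum_vA_{iv}=\deg(i)$. We put

$$p_+:=\max\{p,q\},\qquad p_-:=\min\{p,q\},\qquad J:=\frac nK(\sqrt p-\sqrt q)^2 .$$

## 2 THE SEMI-SUPERVISED SYMMETRIC SBM

**Graph and Labels.** Let $2\le K=O(1)$. The labels $\sigma_1,\dots,\sigma_n$ are i.i.d. uniform on $[K]$, and $\mathcal V_k:=\{i:\sigma_i=k\}$. Given $\boldsymbol\sigma$, distinct nodes are joined independently, with probability $p$ if their labels agree and $q$ otherwise. For $\eta\in(0,1)$, a uniform subset $\mathcal L_k\subseteq\mathcal V_k$ of size $\lfloor\eta|\mathcal V_k|\rfloor$ is revealed. Given $\boldsymbol\sigma$, these subsets are independent of each other and of $\mathbf A$. Their union is $\mathcal L$.

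**Features and Estimators.** The matrix $\mathbf X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1)$ entries, independent of everything else. An estimator $\hat{\boldsymbol\sigma}$ is a possibly randomized function of the data $(\mathbf A,\mathbf X,\mathcal L_1,\dots,\mathcal L_K)$. Its misclassification rate is $\mathrm{err}(\hat{\boldsymbol\sigma},\boldsymbol\sigma):=\frac1n|\{i:\hat\sigma_i\ne\sigma_i\}|$.

**Parameter Regime.** Every result below lies within the regime

$$1/n\ll p,q\ll1,\qquad |p-q|=\Theta(p+q).\tag{1}$$

Here $J=\Theta(np_+)\to\infty$ and $J\le np_+$. Call $\boldsymbol\sigma$ *balanced* if every $|\mathcal V_k|$ is within $n\sqrt{p_+}=o(n)$ of $n/K$. By Hoeffding's inequality,

$$\mathbb P(\boldsymbol\sigma\text{ is not balanced})\le2Ke^{-2np_+}\le 2Ke^{-2J}.\tag{2}$$

## 3 THE ONE-STEP GCN ESTIMATOR

The single-layer linear GCN has embeddings $\mathbf Z=\mathbf{AX}/D$, where $D$ is the average degree, and $\mathbf Z=\mathbf 0$ if there are no edges. Its readout is one gradient step, from zero, on the ridge loss for the one-hot labels $\mathbf Y_{\mathcal L}$. This gives the score matrix $\mathbf Z\mathbf Z_{\mathcal L}^\top\mathbf Y_{\mathcal L}$. After dropping a common positive factor, the prediction at an unlabeled node is

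$$\hat\sigma^{\rm GCN}_i\in\arg\max_{k\in[K]}\ \big\langle\mathbf X^\top\mathbf A_i,\ \mathbf X^\top\mathbf A\mathbf 1_{\mathcal L_k}\big\rangle,\tag{3}$$

with any fixed rule for choosing among maximizers. Labeled nodes keep their labels.

## 4 MAIN RESULTS

The theorems are numbered as their counterparts in Anonymous (2026).

### 4.1 The Exact Recovery Threshold in the Logarithmic-Degree Regime

In this subsection $p=a\log n/n$ and $q=b\log n/n$, with constants $a>b>0$.

**Theorem 4.1** (Exact recovery by the GCN). *If $\eta=\omega(1/\log n)$, $d=\omega(n)$ and $(\sqrt a-\sqrt b)^2>K$, then $\mathbb P(\hat{\boldsymbol\sigma}^{\rm GCN}=\boldsymbol\sigma)\to1$.*

*Proof.* The proof is in Appendix B.1. □

**Theorem 4.2** (Converse for exact recovery). *Define $\beta_n$ by $1-\eta=n^{-\beta_n}$. If*

$$\limsup_{n\to\infty}\Big(\frac{(\sqrt a-\sqrt b)^2}{K}+\beta_n\Big)<1,$$

*then $\sup_{\hat{\boldsymbol\sigma}}\mathbb P(\hat{\boldsymbol\sigma}=\boldsymbol\sigma)\to0$.*

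*Proof.* The proof is in Appendix B.2. □

We make two comments.

(1). If $1/\log n\ll\eta\ll1$, then $\beta_n\to0$ and the two theorems meet at $(\sqrt a-\sqrt b)^2=K$.

(2). The assumptions on $\eta$ and $d$ play the same role in the proof. Each neighbor casts a vote of constant size. The scarcity of labels costs $O(1/(\eta np))$ per vote, and the features typically cost $O(n/d)$ per vote. The assumptions say that both costs vanish.

### 4.2 The Misclassification Rate in the Broader Regime

For each node $i$ and class $k\ne\sigma_i$, consider the vectors $\mathbf A_i$ and $\mathbf A(\mathbf 1_{\mathcal L_{\sigma_i}}-\mathbf 1_{\mathcal L_k})$. Let $R^*$ be the minimum of $\cot^2\theta$ over those pairs with positive inner product, where $\theta$ is the angle between the two vectors. We take $\cot^20=\min\emptyset=\infty$. This is the quantity $R^*(\mathbf A)$ of Anonymous (2026), written in terms of angles. Let $\Lambda_n:=\max\{\log n,J\}$.

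**Theorem 4.3** (Misclassification rate of the GCN). *Assume (1) and $\eta=\omega(1/(np))$. Suppose that one of the following holds.*

*(i) For some deterministic $\zeta_n\to\infty$, we have $d\log(1+R^*)\ge2\zeta_n\Lambda_n$ with probability at least $1-e^{-\omega(\Lambda_n)}$.*

*(ii) $d=\omega(n)$.*

*Then $\mathbb E\,\mathrm{err}(\hat{\boldsymbol\sigma}^{\rm GCN},\boldsymbol\sigma)\le e^{-(1+o(1))J}$.*

*Proof.* The proof is in Appendix B.1. □

**Theorem 4.4** (Converse for the misclassification rate). *Assume (1) and $\limsup\eta<1/2$. Then $\inf_{\hat{\boldsymbol\sigma}}\mathbb E\,\mathrm{err}(\hat{\boldsymbol\sigma},\boldsymbol\sigma)\ge e^{-(1+o(1))J}$.*

*Proof.* The proof is in Appendix B.3. □

These statements contain the original ones, including the cases $p<q$ and $p_+/p_-\to\infty$. They go further in two respects.

(1). Anonymous (2026) proves Theorem 4.3 under (i), and remarks that a deterministic condition on $d$ is hard to obtain because all margins would have to be controlled at once. Our argument needs no such control, and it yields (ii).

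(2). Their version of Theorem 4.4 assumes $\eta=o(1)$.

## 5 CONCLUSION

The one-step GCN obeys the Chernoff bound of a neighborhood vote with known labels, up to a shift of $o(1)$ in each vote. This accounts for both its threshold and its error exponent. No estimator does better, because a fraction $e^{-(1+o(1))J}$ of the nodes are tied between two communities. Our graph calculation uses the fact that the margin is linear in the remaining edges once one neighborhood is fixed. Sharp results for deeper networks would need a substitute for this.

## REFERENCES

Emmanuel Abbe. Community detection and stochastic block models: recent developments. *Journal of Machine Learning Research*, 18(177):1–86, 2018.

Emmanuel Abbe, Afonso S. Bandeira, and Georgina Hall. Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, 62(1):471–487, 2016.

Emmanuel Abbe and Colin Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.

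Anonymous. Graph convolutional networks achieve information-theoretic limits under stochastic block models with non-informative node features. Submitted to ICLR 2027, 2026.

Robert J. Durrant and Ata Kabán. Sharp generalization error bounds for randomly-projected classifiers. In *International Conference on Machine Learning*, pp. 693–701, 2013.

Nicolas Fraiman and Michael Nisenzon. Semi-supervised community detection via quasi-stationary distributions. arXiv:2412.09793, 2024.

Ata Kabán. Improved bounds on the dot product under random projection and random sign projection. In *ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, 2015.

Thomas N. Kipf and Max Welling. Semi-supervised classification with graph convolutional networks. In *International Conference on Learning Representations*, 2017.

Elchanan Mossel, Joe Neeman, and Allan Sly. Consistency thresholds for the planted bisection model. arXiv:1407.1591, 2014.

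Miklós Z. Rácz and Sébastien Bubeck. Basic models and questions in statistical network analysis. arXiv:1609.03511, 2016.

Hussein Saad and Aria Nosratinia. Community detection with side information: Exact recovery under the stochastic block model. *IEEE Journal of Selected Topics in Signal Processing*, 12(5):944–958, 2018.

Tvrtko Tadić, Cassiano Becker, and Jennifer Neville. Node similarities under random projections: Limits and pathological cases. In *International Conference on Learning Representations*, 2025.

Haixiao Wang and Zhichao Wang. Optimal exact recovery in semi-supervised learning: A study of spectral methods and graph convolutional networks. In *International Conference on Machine Learning*, pp. 51614–51649, 2024.

Anderson Y. Zhang and Harrison H. Zhou. Minimax rates of community detection in stochastic block models. *The Annals of Statistics*, 44(5):2252–2280, 2016.

## APPENDIX

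Appendix A compares the two sets of proofs. Appendix B proves the four theorems, using the two lemmas of Appendix C.

## A COMPARISON WITH THE EARLIER PROOFS

| Theorem | Steps of Anonymous (2026) that are not needed | Replacement |
|---|---|---|
| 4.1 | Split at a shifted margin; maximum-degree bound; uniform bound on the angles; determinant formula for Gaussian quadratic forms | Inequality (6), valid for every graph |
| 4.3 | Growing Chernoff parameter with two truncations; balance tolerance tuned to it; the resulting remainder estimates | A bounded Chernoff parameter |
| 4.2 | Thinned candidate sets; nodes isolated within them; local log-likelihood margins | Chebyshev's inequality for the number of tied nodes |
| 4.4 | Symmetrization of estimators; padding to equal community sizes; Lemma 5.2 of Zhang & Zhou (2016) | A tied node yields the same data under either label |

Table 1: What the present proofs remove.

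## B PROOFS OF THE MAIN RESULTS

### B.1 Proofs of Theorems 4.1 and 4.3

In both theorems, (1) holds and $\eta np_+\to\infty$. We condition on a balanced $\boldsymbol\sigma$ and on $\mathcal L$. All estimates are uniform in these and in the nodes involved. Write $\pi_{uv}:=\mathbb EA_{uv}\le p_+$, with $\pi_{uu}=0$. For independent Bernoulli variables $\xi_j$ and real numbers $c_j$, the inequality $1+x\le e^x$ gives

$$\log\mathbb E\exp\Big(\sum_jc_j\xi_j\Big)\le\sum_j\mathbb E[\xi_j]\,(e^{c_j}-1).\tag{4}$$

**The votes.** Fix classes $r\ne k$ and a bounded sequence $t=t_n>0$. Set

$$\mathbf s:=\frac{tK}{\eta n|p-q|}\big(\mathbf 1_{\mathcal L_r}-\mathbf 1_{\mathcal L_k}\big),\qquad\mathbf w:=\mathbf{As},\qquad\boldsymbol\mu:=\mathbb E\mathbf w .$$

We regard $w_v$ as the vote of node $v$ for $r$ against $k$. Since $\eta n\to\infty$, each class has $(1+o(1))\eta n/K$ labeled nodes. Hence

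$$\|\mathbf s\|_\infty=o(1),\qquad p_+\|\mathbf s\|_1=O(1),\qquad p_+\|\mathbf s\|^2=o(1).\tag{5}$$

If $p>q$, then $\mu_v=\sum_u\pi_{uv}s_u$ equals $t+o(1)$ on $\mathcal V_r$, $-t+o(1)$ on $\mathcal V_k$, and $o(1)$ elsewhere. If $p<q$, the signs are reversed.

**Averaging over the features.** Let $i\in\mathcal V_r$ be unlabeled. By (3), it can be assigned to class $k$ only on the event $E_i:=\{\langle\mathbf X^\top\mathbf A_i,\mathbf X^\top\mathbf w\rangle\le0\}$. Lemma C.1 gives, for every graph,

$$\mathbb P(E_i\mid\mathbf A)\le\exp\Big(-\langle\mathbf A_i,\mathbf w\rangle+\frac{\|\mathbf w\|^2}{2d}\deg(i)\Big).\tag{6}$$

**Averaging over the graph.** Expand

$$\langle\mathbf A_i,\mathbf w\rangle=\sum_{u<v}c_{uv}A_{uv},\qquad c_{uv}:=A_{iu}s_v+A_{iv}s_u .$$

Pairs containing $i$ have $c_{uv}=0$, because $A_{ii}=s_i=0$. The other edges are independent of $\mathbf A_i$. Moreover, $|c_{uv}|\le1$ by (5), and

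$$\sum_{u<v}\pi_{uv}c_{uv}=\langle\mathbf A_i,\boldsymbol\mu\rangle,\qquad \sum_{u<v}c_{uv}^2\le2\|\mathbf s\|^2\deg(i).$$

Using (4) and $e^{-c}-1\le-c+c^2$ for $|c|\le1$, we get

$$\mathbb E\big[e^{-\langle\mathbf A_i,\mathbf w\rangle}\,\big|\,\mathbf A_i\big]\le\exp\big(-\langle\mathbf A_i,\boldsymbol\mu\rangle+2p_+\|\mathbf s\|^2\deg(i)\big).$$

Now write $\deg(i)=\sum_vA_{iv}$ and apply (4) to the edges at $i$. For any deterministic $\delta=o(1)$,

$$\begin{aligned}
\log\mathbb E\,e^{-\langle\mathbf A_i,\mathbf w\rangle+\delta\deg(i)}
&\le\sum_v\pi_{iv}\big(e^{-\mu_v+\delta+2p_+\|\mathbf s\|^2}-1\big)\\
&=\frac nK\big[p_+(e^{-t}-1)+p_-(e^t-1)\big]+o(np_+)\\
&=-J+\frac nK\Big(\sqrt{p_+e^{-t}}-\sqrt{p_-e^{t}}\Big)^2+o(J).
\end{aligned}\tag{7}$$

The second line uses (5), the values of $\mu_v$, and the boundedness of $t$.

**Proof of Theorem 4.1.** Take $t=\frac12\log(a/b)$, so that the square in (7) is zero. Let $F:=\{\|\mathbf w\|^2\le\sqrt{nd}\}$. Since $\mathbb Ew_v^2\le\mu_v^2+p_+\|\mathbf s\|^2=O(1)$, Markov's inequality gives $\mathbb P(F^c)=O(\sqrt{n/d})$. On $F$, the coefficient of $\deg(i)$ in (6) is at most $\delta:=\frac12\sqrt{n/d}=o(1)$. By (6) and (7),

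$$\mathbb P\Big(\bigcup_{i\in\mathcal V_r\setminus\mathcal L}E_i\Big)\le\mathbb P(F^c)+\sum_i\mathbb P(E_i\cap F)\le O\big(\sqrt{n/d}\big)+n^{1-(\sqrt a-\sqrt b)^2/K+o(1)}\longrightarrow0 .$$

Summing over the $O(1)$ pairs $(r,k)$ and adding (2) proves the theorem. □

**Proof of Theorem 4.3 under (i).** Fix $T>0$ and take $t=\min\{T,\frac12\log(p_+/p_-)\}$. The square in (7) is zero if $t<T$, and is at most $p_+e^{-T}$ if $t=T$.

Suppose the inequality in (i) holds. If $\langle\mathbf A_i,\mathbf w\rangle>0$, the first bound of Lemma C.1 gives $\mathbb P(E_i\mid\mathbf A)\le(1+R^*)^{-d/2}\le e^{-\zeta_nJ}$. Whatever the sign, therefore,

$$\mathbb P(E_i\mid\mathbf A)\le e^{-\langle\mathbf A_i,\mathbf w\rangle}+e^{-\zeta_nJ}.$$

Apply (7) with $\delta=0$, sum over $k$, and average over $i$, $\boldsymbol\sigma$ and $\mathcal L$. Adding (2) and the failure probability in (i), we obtain

$$\mathbb E\,\mathrm{err}(\hat{\boldsymbol\sigma}^{\rm GCN},\boldsymbol\sigma)\le K\exp\big(-J+np_+e^{-T}+o(J)\big)+O(e^{-2J}).\tag{8}$$

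Since $np_+=O(J)$, this gives $\limsup J^{-1}\log\mathbb E\,\mathrm{err}\le-1+C_0e^{-T}$ with $C_0$ independent of $T$. Let $T\to\infty$. □

**Proof of Theorem 4.3 under (ii).** This part is needed only for the new condition. Keep the same $t$, and take $F$ and $\delta$ as in the proof of Theorem 4.1. Then (8) follows from (6) and (7) once we show that $\mathbb P(F^c)\le e^{-\omega(J)}$.

Write $\mathbf A=\mathbf U+\mathbf U^\top$ with $\mathbf U$ upper triangular, and let $\mathbf z$ be either $\mathbf{Us}$ or $\mathbf U^\top\mathbf s$. The coordinates of $\mathbf z$ are independent, and $p_+|z_v|\le p_+\|\mathbf s\|_1\le C$ by (5). Since $e^x\le1+xe^x$ and $x^2\le e^x$ for $x\ge0$,

$$\mathbb Ee^{p_+z_v^2}\le1+p_+\mathbb E\big[z_v^2e^{C|z_v|}\big]\le1+p_+\mathbb Ee^{(C+1)|z_v|}=1+O(p_+).$$

The last step uses $|z_v|\le\sum_uA_{uv}|s_u|$ with (4) and (5). Thus $\mathbb Ee^{p_+\|\mathbf z\|^2}\le e^{O(np_+)}$. On $F^c$, one of the two choices of $\mathbf z$ has $\|\mathbf z\|^2>\sqrt{nd}/4$. By Markov's inequality,

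$$\mathbb P(F^c)\le2\exp\big(O(np_+)-p_+\sqrt{nd}/4\big)=e^{-\omega(J)}.\qquad\square$$

### B.2 Proof of Theorem 4.2

Put $h:=\lfloor\frac nK\sqrt{pq}\rfloor$. Call a node of $\mathcal V_1\cup\mathcal V_2$ *tied* if it has exactly $h$ neighbors in $\mathcal V_1$ and exactly $h$ in $\mathcal V_2$. Let $T_i$ be the event that $i$ is tied. For $c\in\{1,2\}$, let $M_c$ be the number of unlabeled tied nodes in $\mathcal V_c$.

**There are many tied nodes.** Condition on a balanced $\boldsymbol\sigma$ and on $\mathcal L$. By Lemma C.2, each node of $\mathcal V_c$ is tied with the same probability $\tau=e^{-(1+o(1))J}$. Hence

$$\mathbb EM_c\ge(1-\eta)|\mathcal V_c|\,\tau=n^{1-\beta_n-(\sqrt a-\sqrt b)^2/K+o(1)}\longrightarrow\infty .$$

For distinct $i,j\in\mathcal V_c$, symmetry gives $\mathbb P(A_{ij}=1\mid T_j)=h/(|\mathcal V_c|-1)$. This is $(1+o(1))\sqrt{pq}\le p$, so $\mathbb P(T_j\mid A_{ij}=1)\le\tau$ by Bayes' rule. Also $\mathbb P(T_j\mid A_{ij}=0)\le\tau/(1-p)$. The events $T_i$ and $T_j$ are independent given $A_{ij}$, so $\mathbb P(T_i\cap T_j)\le\tau^2/(1-p)$. Therefore

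$$\frac{\operatorname{Var}M_c}{(\mathbb EM_c)^2}\le\frac1{\mathbb EM_c}+\frac p{1-p}\longrightarrow0 .$$

By Chebyshev's inequality and (2), both $M_1$ and $M_2$ tend to infinity in probability.

**Tied nodes can be exchanged.** Let $\Pi$ be the posterior law of the labels given the data. Exchange the labels of two unlabeled tied nodes $i\in\mathcal V_1$ and $j\in\mathcal V_2$. This preserves the prior, the community sizes and the likelihood of $(\mathbf X,\mathcal L_1,\dots,\mathcal L_K)$. It lowers the number of within-community edges by $2A_{ij}$. The likelihood of $\mathbf A$ is thus multiplied by $\kappa^{-2A_{ij}}\ge\kappa^{-2}$, where

$$\kappa:=\frac{p(1-q)}{q(1-p)}\longrightarrow\frac ab .$$

The $M_1M_2$ exchanges give distinct assignments, each of posterior mass at least $\kappa^{-2}\Pi(\boldsymbol\sigma)$. So $\Pi(\boldsymbol\sigma)\le\kappa^2/(M_1M_2)\to0$ in probability. For every $\varepsilon>0$ and every estimator,

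$$\mathbb P(\hat{\boldsymbol\sigma}=\boldsymbol\sigma)\le\mathbb P\big(\Pi(\boldsymbol\sigma)>\varepsilon\big)+\mathbb E\big[\Pi(\hat{\boldsymbol\sigma})\,\mathbb 1\{\Pi(\hat{\boldsymbol\sigma})\le\varepsilon\}\big]\le o(1)+\varepsilon,$$

where the $o(1)$ does not depend on the estimator. □

### B.3 Proof of Theorem 4.4

Fix a node $i$. Let $\boldsymbol\sigma_{-i}$ be the labels of the other nodes, and let $N_c$ of them equal $c$. Call $\boldsymbol\sigma_{-i}$ *regular* if every value of $\sigma_i$ completes it to a balanced assignment and

$$\lfloor\eta(N_c+1)\rfloor=\lfloor\eta N_c\rfloor\qquad\text{for }c=1,2.\tag{9}$$

**Regularity has probability bounded below.** Let $f$ be the mass function of $N_c\sim\mathrm{Bin}(n-1,1/K)$, and let $\{x\}$ denote the fractional part of $x$. The indicator that (9) fails for $c$ equals $\eta+\{\eta N_c\}-\{\eta(N_c+1)\}$. Since $f$ is unimodal, the mean of this indicator is

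$$\eta+\sum_m\{\eta m\}\big(f(m)-f(m-1)\big)\le\eta+\max_mf(m)=\eta+o(1).$$

The balance requirement fails with probability at most $K$ times the bound in (2). So $\boldsymbol\sigma_{-i}$ is regular with probability at least $1-2\eta-o(1)$.

**A tied node cannot be classified.** Fix a regular $\boldsymbol\sigma_{-i}$, and let $B$ be the event that $i$ is unlabeled and tied. Under each of the hypotheses $\sigma_i=1$ and $\sigma_i=2$, Lemma C.2 shows that $B$ has probability at least $(1-\eta)e^{-(1+o(1))J}$. Given $B$, the data have the same law under both hypotheses. Indeed, they consist of the following independent parts.

- Each $\mathcal L_c$ is a uniform subset of $\mathcal V_c\setminus\{i\}$ of size $\lfloor\eta N_c\rfloor$, by (9).
- The neighbors of $i$ in $\mathcal V_1\setminus\{i\}$ and in $\mathcal V_2\setminus\{i\}$ form uniform subsets of size $h$.
- The remaining edges and the features have laws that do not depend on the hypothesis.

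For any estimator, the two conditional probabilities of error at $i$ therefore sum to at least $1$. Each hypothesis has probability $1/K$ given $\boldsymbol\sigma_{-i}$, so

$$\mathbb P(\hat\sigma_i\ne\sigma_i)\ge\big(1-2\eta-o(1)\big)\,\frac{1-\eta}K\,e^{-(1+o(1))J}=e^{-(1+o(1))J}.$$

Averaging over $i$ proves the theorem. □

## C AUXILIARY LEMMAS

**Lemma C.1.** *For $\mathbf x,\mathbf y\in\mathbb R^n$, let $\rho:=\mathbb P(\langle\mathbf X^\top\mathbf x,\mathbf X^\top\mathbf y\rangle\le0)$. If $\langle\mathbf x,\mathbf y\rangle>0$ and $\theta$ is the angle between $\mathbf x$ and $\mathbf y$, then*

$$\rho\le(1+\cot^2\theta)^{-d/2}=\sin^d\theta .$$

*For all $\mathbf x$ and $\mathbf y$,*

$$\rho\le\exp\Big(-\langle\mathbf x,\mathbf y\rangle+\frac{\|\mathbf x\|^2\|\mathbf y\|^2}{2d}\Big).$$

*Proof.* For the first bound we may take unit vectors and $\theta>0$, since $\rho=0$ when $\theta=0$. By rotation invariance, $(\mathbf X^\top\mathbf x,\mathbf X^\top\mathbf y)$ has the law of $(\mathbf g,\ \mathbf g\cos\theta+\mathbf g'\sin\theta)$, with independent $\mathbf g,\mathbf g'\sim\mathcal N(\mathbf 0,\mathbf I_d)$. Given $\mathbf g$, the event says that the standard normal variable $\langle\mathbf g,\mathbf g'\rangle/\|\mathbf g\|$ is at most $-\|\mathbf g\|\cot\theta$. Hence

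$$\rho\le\mathbb Ee^{-\frac12\|\mathbf g\|^2\cot^2\theta}=(1+\cot^2\theta)^{-d/2}.$$

The second bound is trivial if $\langle\mathbf x,\mathbf y\rangle\le0$. Otherwise $\rho\le\sin^d\theta\le e^{-\frac d2\cos^2\theta}$, and the arithmetic–geometric mean inequality gives

$$\langle\mathbf x,\mathbf y\rangle=\|\mathbf x\|\|\mathbf y\|\cos\theta\le\frac d2\cos^2\theta+\frac{\|\mathbf x\|^2\|\mathbf y\|^2}{2d}.\qquad\square$$

**Lemma C.2.** *Assume (1), and let $h=\lfloor\frac nK\sqrt{pq}\rfloor$. Given a balanced $\boldsymbol\sigma$, a node of $\mathcal V_1\cup\mathcal V_2$ has exactly $h$ neighbors in each of $\mathcal V_1$ and $\mathcal V_2$ with probability $e^{-(1+o(1))J}$, uniformly in $\boldsymbol\sigma$ and the node.*

*Proof.* For some $N,N'=(1+o(1))n/K$, the probability equals

$$\binom Nh\binom{N'}h(pq)^h(1-p)^{N-h}(1-q)^{N'-h}.$$

Since $1\ll h\ll n$, Stirling's formula shows that each binomial coefficient is $(e/\sqrt{pq})^he^{o(h)}$. The logarithm of the probability is therefore

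$$2h-\frac nK(p+q)+o(np_+)=-J+o(J).\qquad\square$$
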